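\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\bp}{\mathbf p}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\fa}{\operatorname{fa}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\pfend}{\hfill$\square$}

\begin{document}
\title{A Sharp Threshold for Identifying Causal Structure\\ under Latent Class Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data pooled from $k$ unlabeled populations carry a hidden confounder that acts on every observed variable. We determine how large $k$ can be before the causal graph on $n$ discrete variables ceases to be generically identifiable up to Markov equivalence. For binary variables and graphs of maximum degree $\Delta$, the best earlier guarantee required $n$ to be of order $\Delta^3\log k$. We show that $O(\Delta+\log k)$ variables suffice, and that for $1\le\Delta=o(n)$ there is a sharp threshold at
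$k=(1+o(1))\,2^{n+1}/(n(2^\Delta+1))$.
Below it, the observed distribution determines the equivalence class, the number of populations, their proportions and the distribution within each. Above it, two inequivalent graphs cannot be told apart, even when $k$ is known. The results extend to arbitrary finite alphabets and to graphs with bounded in-degree and large out-degree. For a smaller range of $k$, each population may have its own graph.
\end{abstract}

\section{Introduction}

Inferring causal relations from observational data is a basic task in the natural and social sciences. The standard methods read a directed acyclic graph (DAG) off the conditional independences of the data \cite{VP,SGS}. If the sample pools several populations, however, the unrecorded population label is a common cause of all measured variables. Such labels have been modeled since the early days of latent class analysis \cite{LH}. Once the label is summed out, typically no conditional independence survives.

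With enough classes, even the empty graph can produce any distribution. With few classes, the graph still leaves a trace. Mazaheri, Gordon, Rabani and Schulman \cite{MGRS} ask how the requirements for identification scale with the number of classes $k$, the number of observed variables $n$ and the maximum degree $\Delta$. For binary variables, they prove that the Markov equivalence class is generically identifiable when
\begin{equation}\label{eq:prior}
n\ \ge\ (\Delta^3+2\Delta^2+4\Delta+2)\lceil\log_2(k+1)\rceil+2\Delta^2+2\Delta^3 ,
\end{equation}
and they describe this bound as loose but the only one known. It allows roughly $2^{n/\Delta^3}$ classes at most, although the observed distribution has $2^n-1$ degrees of freedom.

We study this question in the same setting. The variables are categorical, the conditional probability tables are unrestricted, and the class may change every table.

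\medskip\noindent\textbf{Contributions.}
We show that identification remains possible until the parameters of the mixture are almost as numerous as the cells of the joint table. Suppose that the table has $K$ cells and that one class has $m$ parameters. Theorem~\ref{thm:id} gives generic identification for $k$ up to about $K/m$. It recovers the number of classes, their weights and their distributions along with the equivalence class. The same theorem handles class-specific graphs for $k$ up to about $K/(4m^2)$. Theorem~\ref{thm:no} shows that, slightly above $K/m$, the presence of any given edge cannot be determined.

Example~\ref{ex:deg} evaluates both bounds for the family considered in \cite{MGRS}. For $1\le\Delta=o(n)$ they match asymptotically, and the transition occurs at
\begin{equation}\label{eq:nstar}
n=\log_2k+\log_2\log_2k+\log_2(2^\Delta+1)-1+o(1).
\end{equation}
The degree thus enters additively, where \eqref{eq:prior} has a multiplicative factor $\Delta^3$. Corollary~\ref{cor:est} gives a consistent estimator throughout the range of Theorem~\ref{thm:id}. Our results are information-theoretic, and we make no claim of computational efficiency.

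\medskip\noindent\textbf{Related Work.}
The closest work is \cite{MGRS}. It groups variables into large-alphabet supervariables and replaces independence tests by rank tests, which also yields an algorithm under \eqref{eq:prior}. Gordon et al.\ \cite{GMRS} identify the class distributions when the DAG is known. Anandkumar et al.\ \cite{AHHK} treat undirected models whose alphabet is larger than $k$. All three condition on separating sets in order to reach a mixture of product distributions, and the separators use up many variables. Our argument involves no conditioning. Pervasive confounding has also been studied in linear models \cite{FNM}. Class-specific graphs appear in \cite{TMCH,MJ,SPU}.

For the empty graph, the model is a mixture of product distributions. There $2\lceil\log_2k\rceil+1$ binary variables suffice by Kruskal's theorem \cite{AMR}, and algebraic geometry gives identification essentially up to the parameter count \cite{BCO,CM}. Small networks with a hidden variable are analyzed in \cite{ARSV}. Dimensions of mixtures of log-linear and decomposable models are studied in \cite{MoMo,ACS}.

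Our proofs adapt three ideas from the theory of secant varieties. The first is to deduce uniqueness from second derivatives of the parametrization \cite{CC,COV,MaMe}. The second is the stationarity argument of \AA dlandsvik \cite{Ad}, in the form developed by Blomenhofer and Casarotti \cite{BC} for varieties invariant under an irreducible group action. The third, used for class-specific graphs, is to pack tangent spaces at coordinate points \cite{CGG}. Bayesian network models lack the invariance assumed in \cite{BC}. We observe that their tangent spaces \emph{at product distributions} are permuted by a triangular group. That action is reducible, and we control its invariant subspaces with a concentration inequality. The index set describing these tangent spaces is, for binary variables, essentially the support of the characteristic imset \cite{SHL}. We prove every step in the form that we need.

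\medskip\noindent\textbf{Organization.}
Section~\ref{sec:setup} defines the model, the assumptions and the notion of identification. Section~\ref{sec:results} states the estimator, the two theorems and their consequences. The appendix contains the proofs.

\medskip\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$. In a DAG on $[n]$, $\pa(i)$ is the set of parents of $i$, and $\fa(i)=\pa(i)\cup\{i\}$ is its family. Two DAGs are \emph{Markov equivalent} if they have the same d-separations. Equivalent DAGs have the same skeleton \cite{VP}. For a vector $a$, $\supp a=\{i:a_i\ne0\}$. The first two derivatives of a map $\Phi$ are $D\Phi$ and $D^2\Phi$. A null set is a set of Lebesgue measure zero.

\section{Setup}\label{sec:setup}

\subsection{Model}
There are $n\ge2$ observed variables. Variable $X_i$ takes values in $\mathbb Z_{r_i}$, where $r_i\ge2$. Put $\X=\prod_i\mathbb Z_{r_i}$ and $K=|\X|$.

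\smallskip\noindent\emph{One class.}
Given a DAG $G$, a class is described by $\xi=(w,t_1,\dots,t_n)$. Here $w>0$ is a weight and $t_i$ is a positive conditional probability table for $X_i$ given its parents. The class contributes the vector
\[
\varphi_G(\xi)(x)=w\prod_{i\in[n]}t_i(x_i\mid x_{\pa(i)}),\qquad x\in\X .
\]
Table $i$ has $F_i=\prod_{j\in\fa(i)}r_j$ entries. Define
\begin{equation}\label{eq:mFs}
m(G)=1+\sum_iF_i\Bigl(1-\frac1{r_i}\Bigr),\qquad F(G)=\max_iF_i,\qquad s(G)=\sqrt{F(G)\,m(G)\ln(2m(G))}.
\end{equation}
Thus $m(G)$ is the number of free coordinates of $\xi$. We omit $G$ when it is clear. Note that
\begin{equation}\label{eq:sumF}
\textstyle\sum_iF_i\le2(m-1).
\end{equation}

\smallskip\noindent\emph{The mixture.}
A \emph{model} is a tuple of DAGs $M=(G_1,\dots,G_k)$, and $m(M)=\sum_um(G_u)$. It is \emph{shared} if all the $G_u$ are equal. Its parameter space $\Theta_M$ consists of all $\theta=(\xi_1,\dots,\xi_k)$ whose weights sum to one. The closure of $\Theta_M$ is $\overline\Theta_M$. The observed distribution is
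\[
\Phi_M(\theta)=\sum_{u\in[k]}\varphi_{G_u}(\xi_u).
\]

\subsection{Representative Examples}
\noindent\emph{Pooled populations.}
Records from $k$ sites, or genotypes from $k$ ancestry groups, are merged without their labels. Each source has the same causal graph but its own tables. This is a shared model, and it is the setting of \cite{MGRS}. Equivalently, the DAG has one more vertex, which is hidden, has $k$ states and is a parent of all the others.

\smallskip\noindent\emph{Class-specific mechanisms.}
The direct causes of a variable may also differ between sources, as when cell types have different regulatory networks. This gives mixtures of DAG models \cite{TMCH}. Mixtures of trees \cite{MJ} are the case of in-degree one.

\subsection{Key Assumptions}
A model is \emph{admissible} if it satisfies the next two conditions.

\begin{assumption}\label{as:hub}
No $G_u$ has a vertex adjacent to all other vertices.
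\end{assumption}

Some such condition is needed to identify the classes. If a binary root $X_1$ is a parent of every other variable, then two classes can exchange their restrictions to $\{x_1=0\}$ without changing the mixture.

\begin{assumption}\label{as:size}
At least one of the following holds.
\begin{itemize}
\item[(a)] The model is shared, and its graph satisfies $(k+2m^2)(m+s)\le K$.
\item[(b)] With $m=\max_um(G_u)$, we have $4m^2(k+m)\le K$.
\end{itemize}
\end{assumption}

Condition (a) is the parameter count $km\le K$ with two corrections. The term $s$ is $o(m)$ when $F\ln(2m)=o(m)$, that is, when no single table holds a substantial share of the parameters. The term $2m^2$ is negligible next to $K/m$ when $m^3=o(K)$. For a given $\X$ there are finitely many admissible models.

\subsection{Goal}
Two representations $(M,\theta)$ and $(M',\theta')$ \emph{agree} if they have the same number of classes and, after a relabeling of the classes,
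\[
\varphi_{G_u}(\xi_u)=\varphi_{G'_u}(\xi'_u)\quad\text{and}\quad G_u\text{ is Markov equivalent to }G'_u,\qquad u\in[k].
\]
We want to recover $(M,\theta)$ from $\Phi_M(\theta)$ up to agreement. Observing the labels would not reveal more than this.

Exceptional parameters must be excluded, since a table may ignore a parent and two classes may coincide. We call a family $\mathcal G$ of DAGs \emph{generically identifiable with $k$ classes} if a single rule maps $\Phi_M(\theta)$ to the equivalence class of $G$, for every shared $k$-class model $M$ with graph $G\in\mathcal G$ and almost every $\theta\in\Theta_M$. This is the sense in which the procedure of \cite{MGRS} is generically correct.

\section{Main Results}\label{sec:results}

\subsection{Estimation Algorithm}
Let $\widehat P$ be the empirical distribution of $N$ independent observations. Call an admissible model $M$ a \emph{candidate} if
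\begin{equation}\label{eq:est}
\min_{\theta\in\overline\Theta_M}\|\Phi_M(\theta)-\widehat P\|_2\le N^{-1/4}.
\end{equation}
The estimator returns a candidate $\widehat M$ with the smallest $m(\widehat M)$, together with a minimizer $\widehat\theta$ in \eqref{eq:est}. If there is no candidate, its output is arbitrary. It is given neither $k$ nor a degree bound, and it is not told whether the graph is shared.

\subsection{Guarantees}
\noindent\textbf{Identification.}
The first theorem says that, almost always, the truth is the only most parsimonious admissible explanation of the observed distribution.

\begin{theorem}[Generic identification]\label{thm:id}
Every admissible model $M$ has a null set $\cN_M\subset\Theta_M$ such that the following holds. Let $M,M'$ be admissible, let $\theta\in\Theta_M\setminus\cN_M$ and $\theta'\in\overline\Theta_{M'}$, and suppose that $\Phi_M(\theta)=\Phi_{M'}(\theta')$. If either
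\[
m(M')\le m(M)\qquad\text{or}\qquad\theta'\in\Theta_{M'}\setminus\cN_{M'},
\]
then $(M,\theta)$ and $(M',\theta')$ agree.
\end{theorem}

A larger model can still reproduce the distribution at exceptional parameters, for instance by adding an unused edge. The theorem does not classify such representations.

\medskip\noindent\textbf{Impossibility.}
When $km>K$, counting dimensions shows that the parameters are not identifiable. The count leaves open whether the graph is. The next theorem rules this out for slightly larger $k$.

\begin{theorem}[Failure above the parameter count]\label{thm:no}
Let $G$ be a DAG with $m,F,s$ as in \eqref{eq:mFs}, and obtain $G'$ by deleting any one edge of $G$. Suppose that $m>F+s$ and
\[
k>m+\frac{K}{m-F-s}.
\]
Let $M,M'$ be the shared $k$-class models on $G,G'$. There is a nonempty open set $\mathcal U$ of distributions on $\X$ with the following property. For any null sets $\cN\subset\Theta_M$ and $\cN'\subset\Theta_{M'}$, almost every $P\in\mathcal U$ satisfies
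$P=\Phi_M(\theta)=\Phi_{M'}(\theta')$ for some $\theta\in\Theta_M\setminus\cN$ and $\theta'\in\Theta_{M'}\setminus\cN'$.
In particular, $\{G,G'\}$ is not generically identifiable with $k$ classes.
\end{theorem}

\begin{example}[Bounded degree]\label{ex:deg}
Let $n\to\infty$, and consider one of the following families.
\begin{itemize}
\item[(i)] The variables are binary, and $\mathcal G$ consists of all DAGs of maximum total degree at most $\Delta$, where $1\le\Delta=o(n)$. Put
\[
k^\star=\frac{2^{n+1}}{n(2^\Delta+1)} .
\]
\item[(ii)] Every variable has $r$ states, with $r$ fixed. The family $\mathcal G$ consists of all DAGs of in-degree at most $d$ that satisfy Assumption~\ref{as:hub}, where $1\le d=o(n)$. Put
\[
k^\star=\frac{r^{n-d}}{(r-1)n}.
\]
\end{itemize}
Fix $\varepsilon>0$. For all large $n$, the family $\mathcal G$ is generically identifiable with $k$ classes for every $k\le(1-\varepsilon)k^\star$, and for no $k\ge(1+\varepsilon)k^\star$. Taking logarithms in (i) gives \eqref{eq:nstar}. Section~\ref{sec:ex} has the calculation.
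\end{example}

\smallskip\noindent\emph{Implications of Theorem~\ref{thm:id}.}
There are explicit bounds outside this asymptotic regime too. Take binary variables and graphs of in-degree at most $d$, with $d\ge1$, that satisfy Assumption~\ref{as:hub}. A shared model is admissible if
\begin{equation}\label{eq:explicit}
n\ge\max\{\log_2k+d+\log_2n+3,\ \ 3d+3\log_2n+4\}.
\end{equation}
A model with class-specific graphs is admissible if
\begin{equation}\label{eq:explicit2}
n\ge\max\{\log_2k+2d+2\log_2n+3,\ \ 3d+3\log_2n+3\}.
\end{equation}
So $O(d+\log k)$ variables suffice in both cases. For example, Assumption~\ref{as:size}(a) holds with $n=30$, $d=3$ and $k=2.5\times10^6$. For total degree $\Delta=3$, condition \eqref{eq:prior} requires $190$ variables when $k=2$, and $1370$ variables when $k=2.5\times10^6$.

\begin{corollary}[Consistent estimation]\label{cor:est}
Let the data be drawn from $\Phi_M(\theta)$, with $M$ admissible and $\theta\in\Theta_M\setminus\cN_M$. Almost surely, for all large $N$, the model $\widehat M$ has the true number of classes and, after relabeling, each of its graphs is Markov equivalent to the true one. Under this relabeling, the class weights and class distributions are estimated with error $O_P(N^{-1/2})$.
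\end{corollary}

The constants in Corollary~\ref{cor:est} depend on $(M,\theta)$.

\section{Conclusions}
For sparse graphs, a global discrete confounder prevents generic identification only when the mixture has about as many parameters as the joint table has cells. Below that point, the unlabeled distribution determines the class distributions. Any causal query that could be answered from labeled data is then answerable without the labels. Several questions remain open. For class-specific graphs, our bound is a factor of order $m$ below the parameter count. We have no uniform finite-sample bound, and we do not know an efficient algorithm near the threshold.

\begin{thebibliography}{99}
\bibitem{VP} T. Verma and J. Pearl, ``Equivalence and synthesis of causal models,'' in \emph{Proc. UAI}, 1990.
\bibitem{SGS} P. Spirtes, C. Glymour, and R. Scheines, \emph{Causation, Prediction, and Search}, 2nd ed. MIT Press, 2000.
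\bibitem{LH} P. F. Lazarsfeld and N. W. Henry, \emph{Latent Structure Analysis}. Houghton Mifflin, 1968.
\bibitem{MGRS} B. Mazaheri, S. Gordon, Y. Rabani, and L. Schulman, ``Causal discovery in mixtures of populations,'' in \emph{Proc. UAI}, 2026. arXiv:2311.07454.
\bibitem{GMRS} S. Gordon, B. Mazaheri, Y. Rabani, and L. Schulman, ``Causal inference despite limited global confounding via mixture models,'' in \emph{Proc. CLeaR}, 2023.
\bibitem{AHHK} A. Anandkumar, D. Hsu, F. Huang, and S. M. Kakade, ``Learning high-dimensional mixtures of graphical models,'' arXiv:1203.0697, 2012.
\bibitem{FNM} B. Frot, P. Nandy, and M. H. Maathuis, ``Robust causal structure learning with some hidden variables,'' \emph{J. R. Stat. Soc. B}, 2019.
\bibitem{TMCH} B. Thiesson, C. Meek, D. M. Chickering, and D. Heckerman, ``Learning mixtures of DAG models,'' in \emph{Proc. UAI}, 1998.
\bibitem{MJ} M. Meil\u a and M. I. Jordan, ``Learning with mixtures of trees,'' \emph{J. Mach. Learn. Res.}, 2000.
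\bibitem{SPU} B. Saeed, S. Panigrahi, and C. Uhler, ``Causal structure discovery from distributions arising from mixtures of DAGs,'' in \emph{Proc. ICML}, 2020.
\bibitem{AMR} E. S. Allman, C. Matias, and J. A. Rhodes, ``Identifiability of parameters in latent structure models with many observed variables,'' \emph{Ann. Statist.}, 2009.
\bibitem{BCO} C. Bocci, L. Chiantini, and G. Ottaviani, ``Refined methods for the identifiability of tensors,'' \emph{Ann. Mat. Pura Appl.}, 2014.
\bibitem{CM} A. Casarotti and M. Mella, ``From non-defectivity to identifiability,'' \emph{J. Eur. Math. Soc.}, 2023.
\bibitem{ARSV} E. S. Allman, J. A. Rhodes, E. Stanghellini, and M. Valtorta, ``Parameter identifiability of discrete Bayesian networks with hidden variables,'' \emph{J. Causal Inference}, 2015.
\bibitem{MoMo} G. Mont\'ufar and J. Morton, ``Dimension of marginals of Kronecker product models,'' \emph{SIAM J. Appl. Algebra Geom.}, 2017.
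\bibitem{ACS} Y. Alexandr, J. I. Coons, and N. Sturma, ``Mixtures of discrete decomposable graphical models,'' \emph{Algebraic Statistics}, 2024.
\bibitem{CC} L. Chiantini and C. Ciliberto, ``Weakly defective varieties,'' \emph{Trans. Amer. Math. Soc.}, 2002.
\bibitem{COV} L. Chiantini, G. Ottaviani, and N. Vannieuwenhoven, ``An algorithm for generic and low-rank specific identifiability of complex tensors,'' \emph{SIAM J. Matrix Anal. Appl.}, 2014.
\bibitem{MaMe} A. Massarenti and M. Mella, ``Bronowski's conjecture and the identifiability of projective varieties,'' \emph{Duke Math. J.}, 2024.
\bibitem{Ad} B. \AA dlandsvik, ``Varieties with an extremal number of degenerate higher secant varieties,'' \emph{J. Reine Angew. Math.}, 1988.
\bibitem{BC} A. Taveira Blomenhofer and A. Casarotti, ``Nondefectivity of invariant secant varieties,'' arXiv:2312.12335, 2023.
\bibitem{CGG} M. V. Catalisano, A. V. Geramita, and A. Gimigliano, ``Ranks of tensors, secant varieties of Segre varieties and fat points,'' \emph{Linear Algebra Appl.}, 2002.
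\bibitem{SHL} M. Studen\'y, R. Hemmecke, and S. Lindner, ``Characteristic imset: a simple algebraic representative of a Bayesian network structure,'' in \emph{Proc. PGM}, 2010.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.
\bibitem{Meek} C. Meek, ``Strong completeness and faithfulness in Bayesian networks,'' in \emph{Proc. UAI}, 1995.
\end{thebibliography}

\section*{Appendix}

\section{Proof of Theorem~\ref{thm:id}}
In the appendix, a property holds \emph{generically} if it holds outside the zero set of a nonzero polynomial. We often use the fact that a matrix with polynomial entries attains its maximum rank generically.

In this section the weights need not sum to one, so $\theta$ ranges over an open subset of $\R^{m(M)}$. All exceptional sets below are invariant under a common rescaling of the weights. If they are null in this larger space, they are therefore null in $\Theta_M$.

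Consider one class, with $Q=\varphi_G(\xi)$. For a direction $\alpha=(\dot w,\dot t_1,\dots,\dot t_n)$, put $f_0^\alpha=\dot w/w$ and $f_i^\alpha=\dot t_i/t_i$. The function $f_0^\alpha$ is constant, and $f_i^\alpha$ depends only on $x_{\fa(i)}$. The product rule gives
\begin{equation}\label{eq:der}
D\varphi_G(\alpha)=Q\sum_{i=0}^nf_i^\alpha,\qquad
D^2\varphi_G(\alpha,\beta)=Q\sum_{\substack{0\le i,j\le n\\ i\ne j}}f_i^\alpha f_j^\beta .
\end{equation}
The weight and the tables are smooth functions of $Q$. Hence $D\varphi_G$ is injective, and its image $T$ has dimension $m$.

Let $\mathcal H(G)$ be the span of the functions that depend only on $x_{\fa(i)\cup\fa(j)}$ for some $i<j$, and put $H=Q\cdot\mathcal H(G)$. By \eqref{eq:der}, $H$ contains $T$ and all second derivatives. By \eqref{eq:sumF},
\begin{equation}\label{eq:dimH}
\dim H=\dim\mathcal H(G)\le\sum_{i<j}F_iF_j\le2(m-1)^2 .
\end{equation}

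Write $Q_u,T_u,H_u$ for these objects in class $u$. Call $\theta$ \emph{regular} if the following hold for every $u$.
\begin{itemize}
\item[(R1)] If $D^2\varphi_{G_u}(\alpha,\beta)\in T_u$ for all $\beta$, then $\alpha$ changes only the weight.
\item[(R2)] The sum of $H_u$ and the spaces $T_v$, $v\ne u$, is direct.
\end{itemize}
The next two lemmas are proved after the main argument.

\begin{lemma}\label{lem:R1}
Under Assumption~\ref{as:hub}, (R1) holds generically.
\end{lemma}
\begin{lemma}\label{lem:R2}
Under Assumption~\ref{as:size}, (R2) holds generically.
\end{lemma}

\smallskip\noindent\emph{(a) Second derivatives determine the span of the classes.}
Let $\theta$ be regular and write $\Phi=\Phi_M$. By (R2), $D\Phi$ is injective, with image $\Lambda=\bigoplus_uT_u$. Define
\[
Z=\{D\Phi(\alpha):\ D^2\Phi(\alpha,\beta)\in\Lambda\text{ for all }\beta\}.
\]
We claim that
\begin{equation}\label{eq:Z}
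Z=\spn\{Q_1,\dots,Q_k\}.
\end{equation}
If $\alpha$ changes only weights, then $D^2\Phi(\alpha,\beta)\in\Lambda$ by \eqref{eq:der}. This gives one inclusion. Conversely, suppose that $\alpha$ satisfies the condition defining $Z$, and let $\beta$ move only class $u$. Then
\[
D^2\varphi_{G_u}(\alpha_u,\beta_u)=D^2\Phi(\alpha,\beta)\in H_u\cap\Lambda=T_u,
\]
where the last equality follows from (R2). By (R1), $\alpha_u$ changes only the weight. This holds for every $u$, which proves \eqref{eq:Z}.

\smallskip\noindent\emph{(b) A competing representation is a local change of coordinates.}
Fix an admissible $M'$ with $m(M')\le m(M)$, and write $\Phi'=\Phi_{M'}$. Let $B$ be the set of $\theta$ for which some $\theta'$, possibly on the boundary, satisfies $\Phi'(\theta')=\Phi(\theta)$ without the representations agreeing. Suppose that $B$ is not null.

We use standard facts about semialgebraic sets \cite{vdD}. They are closed under projection, and one of positive measure has nonempty interior. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^2$ on a dense open subset. Together with Lemmas~\ref{lem:R1} and~\ref{lem:R2}, these facts give a ball $O\subset B$ of regular points and a $C^2$ map $\psi$ on $O$ such that
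\[
\Phi=\Phi'\circ\psi,
\]
and $(M',\psi(\theta))$ does not agree with $(M,\theta)$ for any $\theta\in O$.

Since $D\Phi$ is injective, so is $D\psi$. Hence $m(M')=m(M)$, and $\psi$ is a local diffeomorphism. Its image is open. After passing to a smaller ball, we may therefore assume that every $\psi(\theta)$ is an interior regular point of $M'$.

The maps $D\Phi$ and $D\Phi'$ have the same image $\Lambda$, and
\[
D^2\Phi(\alpha,\beta)=D^2\Phi'(D\psi\,\alpha,\,D\psi\,\beta)+D\Phi'\bigl(D^2\psi(\alpha,\beta)\bigr).
\]
The last term lies in $\Lambda$, so both representations define the same space $Z$.

\smallskip\noindent\emph{(c) The classes coincide.}
Let $Q'_v$ and $T'_v$ refer to the representation $\psi(\theta)$. By \eqref{eq:Z} and (R2), both $(Q_u)$ and $(Q'_v)$ are bases of $Z$. Thus $M'$ has $k$ classes, and
\[
Q'_v=\sum_uc_{vu}Q_u
\]
for an invertible matrix $c$ that is differentiable in $\theta$.

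Fix $u$. We have $T_u\cap Z=\R Q_u$ and $\dim T_u>1$. So there is a direction $\alpha$ that moves only class $u$ and has $\tau:=D\Phi(\alpha)\notin Z$. Let $\tau_v\in T'_v$ be the derivative of $Q'_v$ along $\alpha$. Differentiating the last display gives $\tau_v\in c_{vu}\tau+Z$.

Suppose that $c_{vu}\ne0$ and $c_{v'u}\ne0$ for distinct $v,v'$. Then
\[
\tau_v/c_{vu}-\tau_{v'}/c_{v'u}\in Z=\textstyle\bigoplus_l\R Q'_l .
\]
The sum of the $T'_l$ is direct, so $\tau_v\in\R Q'_v$. This forces $\tau\in Z$, a contradiction. Each column of $c$ therefore has exactly one nonzero entry. That entry is $1$, because $\sum_vQ'_v=\sum_uQ_u$. Being invertible, $c$ is a permutation matrix, and by continuity it is constant on $O$. Relabel so that $Q'_u=Q_u$.

For an open set of $\xi_u$, the distribution proportional to $\varphi_{G_u}(\xi_u)$ now also factorizes over $G'_u$. For almost all tables, the conditional independences of a discrete Bayesian network are exactly the d-separations of its graph \cite{Meek}. Every d-separation of $G'_u$ is therefore one of $G_u$. Since $\psi(O)$ is open, the converse holds as well. So the two representations agree on $O$, contrary to the choice of $\psi$. Hence $B$ is null.

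\smallskip\noindent\emph{Concluding.}
Let $\cN_M$ consist of the non-regular points and the sets $B$ for the finitely many admissible $M'$ with $m(M')\le m(M)$. This proves the first case of the theorem. If $m(M')>m(M)$ and $\theta'\in\Theta_{M'}\setminus\cN_{M'}$, apply the first case with the two models exchanged. \pfend

\subsection{Proof of Lemma~\ref{lem:R1}}
Fix a graph $G$. For $a\in\X$, let
\[
\chi_a(x)=\prod_i\chi_{i,a_i}(x_i),\qquad \chi_{i,c}(y)=\exp\bigl(2\pi\sqrt{-1}\,cy/r_i\bigr).
\]
These functions form a basis of $\C^\X$, and $\chi_a\chi_b=\chi_{a+b}$. Define
\begin{equation}\label{eq:A}
A_i=\{a\in\X:\ i\in\supp a\subseteq\fa(i)\},\qquad A=\{0\}\cup A_1\cup\dots\cup A_n .
\end{equation}
By acyclicity the union is disjoint. Since $|A_i|=F_i(1-1/r_i)$, we get $|A|=m$.

Let $\beta_1,\dots,\beta_m$ be a basis of directions. A change of weight always satisfies the hypothesis of (R1). So (R1) is equivalent to the injectivity of
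\[
(\alpha,\gamma_1,\dots,\gamma_m)\mapsto\bigl(D^2\varphi_G(\alpha,\beta_l)-D\varphi_G(\gamma_l)\bigr)_{l\in[m]},
\]
where $\alpha$ is restricted to $\dot w=0$. This linear map has entries polynomial in $\xi$. It thus suffices to check (R1) at one point, and we may allow complex directions.

Take all tables uniform, so that $Q$ is constant. Then $f_i^\alpha$ ranges over the functions of $x_{\fa(i)}$ that sum to zero over $x_i$. This space is $\spn\{\chi_a:a\in A_i\}$, and hence $T=\spn\{\chi_a:a\in A\}$.

Let $\alpha\ne0$ have $\dot w=0$, and write $\sum_if_i^\alpha=\sum_{b\in A}\lambda_b\chi_b$. Choose $i$ and $a\in A_i$ with $\lambda_a\ne0$. By Assumption~\ref{as:hub}, some $j\ne i$ is not adjacent to $i$. Let $1_j\in\X$ be the $j$th unit vector. Choose $\beta$ with $f_j^\beta=\chi_{1_j}$ and all other $f_l^\beta=0$. By \eqref{eq:der},
\[
D^2\varphi_G(\alpha,\beta)=Q\sum_{b\in A\setminus A_j}\lambda_b\,\chi_{b+1_j},
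\]
so $\chi_{a+1_j}$ has a nonzero coefficient.

It remains to check that $a+1_j\notin A$. Its support is $\supp a\cup\{j\}$, which contains $i$ and $j$. Suppose that $a+1_j\in A_l$. Then $l$ is in this support, and every other element of the support is a parent of $l$. If $l\in\{i,j\}$, then $i$ and $j$ are adjacent. Otherwise $l\in\pa(i)$ and $i\in\pa(l)$. Both are impossible, so $D^2\varphi_G(\alpha,\beta)\notin T$. \pfend

\subsection{Proof of Lemma~\ref{lem:R2}}\label{sec:R2}
The spaces $H_u$ and $T_v$ have bases that are polynomial in $\theta$. For each fixed $u$, it therefore suffices to find one $\theta$ at which the sum in (R2) is direct. We will make every class a product distribution. Directness is unaffected by complexification, so we work in $\C^\X=\bigotimes_i\C^{r_i}$.

Let $\cP$ be the affine space of tuples $p=(p_1,\dots,p_n)$, where the entries of each $p_i\in\C^{r_i}$ sum to one. A nonzero polynomial on $\cP^j$ cannot vanish at all real points with positive entries. For $a\in\X$, set
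\[
e_a(p)(x)=\prod_{i\in\supp a}\chi_{i,a_i}(x_i)\prod_{i\notin\supp a}p_i(x_i).
\]
The vectors $\chi_{i,c}$ with $c\ne0$ form a basis of the zero-sum subspace of $\C^{r_i}$. Hence $(e_a(p))_{a\in\X}$ is a basis of $\C^\X$ for every $p\in\cP$. Let $p^\circ$ be the uniform point, and abbreviate $e_a=e_a(p^\circ)$.

Suppose that $p$ is positive and $t_i(x_i\mid x_{\pa(i)})=p_i(x_i)$ for all $i$. Varying table $i$ gives the vectors
$\dot t_i(x_i\mid x_{\pa(i)})\prod_{j\ne i}p_j(x_j)$, where $\dot t_i$ sums to zero over $x_i$. They span the same space as $\{e_a(p):a\in A_i\}$. Varying the weight gives $e_0(p)$. At such a point, therefore,
\begin{equation}\label{eq:W}
T=W(p):=\spn\{e_a(p):a\in A\}.
\end{equation}
For $\bp=(p^1,\dots,p^j)\in\cP^j$, put $\Lambda_j(\bp)=\sum_{l\le j}W(p^l)$. Define the \emph{core}
\[
C_j=\{z\in\C^\X:\ z\in\Lambda_j(\bp)\text{ for generic }\bp\}.
\]
It is a subspace, and $C_j\subseteq C_{j+1}$. Applying the definition to a basis shows that $C_j\subseteq\Lambda_j(\bp)$ for generic $\bp$.

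Call $I\subseteq\X$ an \emph{up-set} if, whenever $a\in I$, every $b$ that coincides with $a$ on $\supp a$ is also in $I$. The following lemmas hold for every DAG.

\begin{lemma}\label{lem:core}
Let $j_0\ge1$.
\begin{itemize}
\item[(i)] For every $j\ge1$, there is an up-set $I_j$ with $C_j=\spn\{e_a:a\in I_j\}$.
\item[(ii)] For every subspace $E$, there is $j\in[j_0,j_0+\dim E]$ such that $\Lambda_j(\bp)\cap E\subseteq C_j$ generically.
\item[(iii)] There is $j\in[j_0,j_0+m]$ such that $\dim\Lambda_j(\bp)\ge|I_j|+j\,|A\setminus I_j|$ generically.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:count}
Every up-set $I$ satisfies
\[
|A\cap I|\le(m+s)\frac{|I|}K\qquad\text{and}\qquad|A\setminus I|\ge(m-s)\frac{K-|I|}K .
\]
\end{lemma}

\smallskip\noindent\emph{Case (a): a shared graph.}
Make class $u$ uniform, so that $H_u$ is the fixed space $E=\mathcal H(G)$. Apply Lemma~\ref{lem:core}(iii) with $j_0=k+\dim E$. By \eqref{eq:dimH}, the resulting $j$ satisfies
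\[
j\le k+2(m-1)^2+m<k+2m^2,
\]
so $j(m+s)<K$. Since $\dim\Lambda_j\le jm$, Lemmas~\ref{lem:core}(iii) and~\ref{lem:count} give
\[
|I_j|\le j\,|A\cap I_j|\le\frac{j(m+s)}K\,|I_j| .
\]
Hence $I_j=\emptyset$. It follows that $C_j=0$ and that $\dim\Lambda_j=jm$ generically. In particular, the sum of $k$ generic spaces $W(p^l)$ is direct.

Next apply Lemma~\ref{lem:core}(ii) to $E$ with $j_0=k$. It gives $j'$ with $k\le j'\le j$ and, generically,
\[
\Lambda_{j'}(\bp)\cap E\subseteq C_{j'}\subseteq C_j=0 .
\]
So the sum of $E$ and $k$ generic spaces $W(p^l)$ is direct. Choose such points $p^l$ real and positive, and assign $k-1$ of them to the classes $v\ne u$. By \eqref{eq:W}, the sum in (R2) is then direct.

\smallskip\noindent\emph{Case (b): class-specific graphs.}
For $v\ne u$, let $S_v$ be the set of $a\in\X$ supported in one family of $G_v$. Let $S_u$ be the set of $a$ supported in a union of two families of $G_u$. By \eqref{eq:sumF}, $|S_v|<2m$ for $v\ne u$, and $|S_u|<2m^2$. At positive product points $p^1,\dots,p^k$,
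\[
H_u=\spn\{e_a(p^u):a\in S_u\},\qquad T_v\subseteq\spn\{e_a(p^v):a\in S_v\}.
\]
It suffices to show that the vectors $e_a(p^l)$, for $l\in[k]$ and $a\in S_l$, are independent at one point of $\cP^k$. They are then independent generically, and hence at some positive point.

If $p^l$ is the point mass at $x^l\in\X$, then the vectors $e_a(p^l)$ with $a\in S_l$ are independent and vanish outside $x^l+S_l$. So we only need these $k$ translates to be disjoint. Take $x^u=0$ and choose the other points in turn. At each step, fewer than $2m^2+2mk$ cells are occupied. They rule out fewer than $2m(2m^2+2mk)\le K$ choices of the next point, so a choice remains. \pfend

\subsection{Proof of Lemma~\ref{lem:core}}
(i) Consider linear maps $g=\bigotimes_ig_i$ of the following form. The map $g_i$ multiplies each $\chi_{i,c}$ with $c\ne0$ by a scalar $\lambda_{i,c}\ne0$, and it sends $p_i^\circ$ to some vector whose entries sum to one. Each $g_i$ is invertible and preserves sums. So $p\mapsto gp=(g_ip_i)_i$ is an affine bijection of $\cP$. Moreover, $g\,e_a(p)$ is a nonzero multiple of $e_a(gp)$. Hence $gW(p)=W(gp)$, and therefore $gC_j\subseteq C_j$.

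If $gp^\circ=p^\circ$, then $g$ multiplies $e_a$ by $\prod_{i\in\supp a}\lambda_{i,a_i}$. Taking the $\lambda_{i,c}$ to be distinct primes makes these eigenvalues distinct. So $C_j$ is spanned by a subset $\{e_a:a\in I_j\}$ of the basis.

Now let $a\in I_j$ with $a_i=0$, and let $c\ne0$. Take all scalars equal to one, let $g_ip_i^\circ=p_i^\circ+\chi_{i,c}$, and let the other factors be the identity. Then $ge_a-e_a=e_b$, where $b$ is $a$ with its $i$th entry changed to $c$. Thus $b\in I_j$. Repeating this step shows that $I_j$ is an up-set.

\smallskip
(ii) This is the stationarity argument of \cite{Ad,BC}. The number
\[
\dim(\Lambda_j\cap E)=\dim\Lambda_j+\dim E-\dim(\Lambda_j+E)
\]
has a generic value $\kappa_j$. The sequence $\kappa_j$ is nondecreasing and lies in $[0,\dim E]$. Hence $\kappa_j=\kappa_{j+1}$ for some $j\in[j_0,j_0+\dim E]$.

For generic $(p^1,\dots,p^{2j})$, every window of $j$ or $j+1$ consecutive points gives an intersection with $E$ of dimension $\kappa_j$. Two successive windows of length $j$ lie in a common window of length $j+1$, so they give the same intersection. Sliding the window along the tuple, we find that
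\[
\Lambda_j(p^1,\dots,p^j)\cap E=\Lambda_j(p^{j+1},\dots,p^{2j})\cap E .
\]
Fix the first half of one such generic tuple. The equality then holds for generic second halves. So $\Lambda_j(\bp)\cap E$ is generically one fixed subspace, which lies in $C_j$ by definition.

\smallskip
(iii) Apply (ii) to $W=W(p^\circ)$, which has dimension $m$, and let $j$ be the resulting index. For $0\le l\le j$, let $\delta_l$ be the maximum of $\dim(\Lambda_l+C_j)$ over $\cP^l$, with $\Lambda_0=0$. Then $\delta_0=|I_j|$, and $\delta_j$ is the generic dimension of $\Lambda_j$.

Let $l<j$. A generic $\bp\in\cP^j$ has three properties: its first $l$ points attain $\delta_l$, it satisfies $C_j\subseteq\Lambda_j(\bp)$, and it satisfies $\Lambda_j(\bp)\cap W\subseteq C_j$. For such $\bp$,
\[
\bigl(\Lambda_l(p^1,\dots,p^l)+C_j\bigr)\cap W=C_j\cap W,
\]
and this space has dimension $|A\cap I_j|$. The tuple $(p^1,\dots,p^l,p^\circ)$ therefore shows that $\delta_{l+1}\ge\delta_l+|A\setminus I_j|$. Summing over $l$ proves the claim. \pfend

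\subsection{Proof of Lemma~\ref{lem:count}}
For $b\in\X$, put
\[
h(b)=1+\sum_iF_i\,\mathbf 1\{b_i\ne0\}.
\]
Its average over $\X$ is $m$.

For $a\in A_i\cap I$, there are $K/F_i$ vectors $b$ that coincide with $a$ on $\fa(i)$. They all lie in $I$ and have $b_i\ne0$, and different $a$ give disjoint sets of vectors. Hence
\[
K\,|A_i\cap I|\le F_i\,|\{b\in I:b_i\ne0\}| .
\]
Also $K\cdot\mathbf 1\{0\in I\}\le|I|$, because $0\in I$ forces $I=\X$. Adding these inequalities gives the first bound below. Subtracting it from $Km=\sum_bh(b)$ gives the second:
\begin{equation}\label{eq:h}
K\,|A\cap I|\le\sum_{b\in I}h(b),\qquad K\,|A\setminus I|\ge\sum_{b\notin I}h(b).
\end{equation}

Let $J\subseteq\X$ have $|J|\ge K/(2m)$, and let $\bar h$ be the average of $h$ over $J$. Under the uniform distribution on $\X$, the terms of $h$ are independent and have ranges $F_i$. By \eqref{eq:sumF}, $\sum_iF_i^2\le2Fm$. For every real $\lambda$, Jensen's inequality and Hoeffding's lemma give
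\[
e^{\lambda(\bar h-m)}\le\frac1{|J|}\sum_{b\in\X}e^{\lambda(h(b)-m)}\le2m\,e^{\lambda^2Fm/4}.
\]
Taking $\lambda=\pm2\sqrt{\ln(2m)/(Fm)}$ yields $|\bar h-m|\le s$.

The first claim of the lemma is trivial if $A\cap I=\emptyset$. Otherwise $|I|\ge K/F\ge K/(2m)$, and the claim follows from \eqref{eq:h} with $J=I$.

The second claim is trivial if $I=\X$. Otherwise $0\notin I$, so $|A\setminus I|\ge1$. This suffices when $K-|I|<K/(2m)$. In the remaining case, use \eqref{eq:h} with $J=\X\setminus I$. \pfend

\section{Proof of Theorem~\ref{thm:no}}
We use the notation of Section~\ref{sec:R2}. First consider any DAG with $m>s$ and
\begin{equation}\label{eq:fill}
(k-m)(m-s)>K .
\end{equation}
Apply Lemma~\ref{lem:core}(iii) with $j_0=k-m$. It gives $j\in[k-m,k]$ for which, by Lemma~\ref{lem:count},
\[
K-|I_j|\ \ge\ j\,|A\setminus I_j|\ \ge\ \frac{j(m-s)}K\,(K-|I_j|).
\]
Since $j(m-s)>K$, this forces $I_j=\X$. Hence $\Lambda_k(\bp)=\C^\X$ generically.

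By \eqref{eq:W}, the derivative of the shared $k$-class parametrization with free weights has rank $K$ at some positive point. This rank does not depend on the weights, so it equals $K$ on a dense open subset of the normalized parameter space. The total mass of the mixture is the sum of its weights. At these points, the normalized parametrization is therefore a submersion into the probability simplex.

The graph $G$ satisfies \eqref{eq:fill} by hypothesis. So does $G'$, because $m-F\le m(G')\le m$ and $s(G')\le s$. Let $\mathcal U'$ be the image under $\Phi_{M'}$ of its submersion points, which is a nonempty open set. Every distribution in $\mathcal U'$ is also in $\Phi_M(\Theta_M)$, since a table may ignore the extra parent. Thus $\Phi_M^{-1}(\mathcal U')$ is nonempty and open, and it contains a submersion point $\theta_0$ of $\Phi_M$. We obtain
\[
P_0=\Phi_M(\theta_0)=\Phi_{M'}(\theta'_0),
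\]
where both maps are submersions at the indicated points.

In local coordinates, both maps are projections onto a neighborhood $\mathcal U$ of $P_0$. By Fubini's theorem, for almost every $P\in\mathcal U$, the first fiber over $P$ is not contained in $\cN$ and the second is not contained in $\cN'$. This is the main assertion.

The graphs $G$ and $G'$ have different skeletons, so they are not equivalent. A rule that is correct outside $\cN$ and $\cN'$ would have to return both equivalence classes at such a $P$. \pfend

\section{Proof of Corollary~\ref{cor:est}}
Let $P=\Phi_M(\theta)$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely $\|\widehat P-P\|_2\le N^{-1/4}$ for all large $N$. Then $M$ is a candidate, so $m(\widehat M)\le m(M)$.

The compact set $\Phi_{\widehat M}(\overline\Theta_{\widehat M})$ is within distance $2N^{-1/4}$ of $P$. There are finitely many admissible models, so eventually this set contains $P$. From then on,
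\begin{equation}\label{eq:fit}
\|\Phi_{\widehat M}(\widehat\theta)-P\|_2\le2\|\widehat P-P\|_2 .
\end{equation}
Every limit point of $(\widehat M,\widehat\theta)$ thus represents $P$, and by Theorem~\ref{thm:id} it agrees with $(M,\theta)$. By compactness, after relabeling, the fitted graphs are eventually equivalent to the true ones and the fitted classes converge to $Q_1,\dots,Q_k$.

The fitted classes are eventually positive. They can then be written in the coordinates of $M$ as a parameter $\widetilde\theta$, with $\widetilde\theta\to\theta$. Since $\theta$ is regular, $D\Phi_M$ is injective at $\theta$. Hence $\|\widetilde\theta-\theta\|_2\le C\|\Phi_M(\widetilde\theta)-P\|_2$ near $\theta$, for some constant $C$. By \eqref{eq:fit}, the right side is $O_P(N^{-1/2})$. \pfend

\section{Example~\ref{ex:deg}: Details}\label{sec:ex}
\noindent\emph{The threshold.}
Both families are closed under edge deletion, and both satisfy Assumption~\ref{as:hub} for large $n$. Let $\bar m$ and $\bar F$ be the maxima of $m(G)$ and $F(G)$ over the family, and put $\bar s=\sqrt{\bar F\bar m\ln(2\bar m)}$. Theorem~\ref{thm:id} covers every member of the family when
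\[
k\le\frac K{\bar m+\bar s}-2\bar m^2 .
\]
A graph attaining $\bar m$ has an edge. Provided that $\bar m>\bar F+\bar s$, Theorem~\ref{thm:no} applies to this graph when
\[
k>\bar m+\frac K{\bar m-\bar F-\bar s}.
\]
If $\bar F\ln(2\bar m)=o(\bar m)$ and $\bar m^3=o(K)$, then both bounds are $(1+o(1))K/\bar m$.

In case (i), let $d_i=|\pa(i)|$. Convexity gives $2^{d_i}\le1+d_i(2^\Delta-1)/\Delta$, and $\sum_id_i\le n\Delta/2$. Hence
\[
m=1+\sum_i2^{d_i}\le1+\frac{n(2^\Delta+1)}2 .
\]
For a matching lower bound, take $\lfloor n/(2\Delta)\rfloor$ disjoint complete bipartite graphs with $\Delta$ vertices on each side. Direct every edge from the first side to the second. This gives $m\ge(n-2\Delta)(2^\Delta+1)/2$. Thus $\bar m=(1+o(1))\,n(2^\Delta+1)/2$, while $\bar F\le2^{\Delta+1}$.

In case (ii), $m\le1+n(r-1)r^d$ and $\bar F\le r^{d+1}$. Consider the DAG in which the parents of each vertex are its $d$ immediate predecessors, or all its predecessors if there are fewer. It satisfies Assumption~\ref{as:hub} for $n>2d+1$, and it has $m\ge(n-d)(r-1)r^d$. Thus $\bar m=(1+o(1))\,n(r-1)r^d$.

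In both cases $\bar F/\bar m=O(1/n)$ and $\ln\bar m=o(n)$. The two conditions above follow, and $K/\bar m=(1+o(1))k^\star$.

\smallskip\noindent\emph{The explicit bounds.}
Take binary variables and in-degree at most $d$, with $d\ge1$, and put $\mu=n2^d$. Some vertex has no parent, so $m\le2+(n-1)2^d\le\mu$. Also $F\le2\mu/n$.

Condition \eqref{eq:explicit} says that $2^n\ge8\mu k$ and $2^n\ge16\mu^3$. In particular $2\mu\le2^n$, so $s\le\mu\sqrt{2\ln2}$ and $m+s\le4\mu$. Therefore
\[
(k+2m^2)(m+s)\le4\mu k+8\mu^3\le2^n,
\]
which is Assumption~\ref{as:size}(a). Condition \eqref{eq:explicit2} says that $2^n\ge8\mu^2k$ and $2^n\ge8\mu^3$, which gives Assumption~\ref{as:size}(b).

Finally, for $n=30$ and $d=3$ we have $m\le240$, $F\le16$ and $s<155$. Since
$(2.5\times10^6+2\cdot240^2)\cdot395<2^{30}$, Assumption~\ref{as:size}(a) holds for $k=2.5\times10^6$. \pfend

\end{document}
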